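# The Approximability of Contract Design for Submodular Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal offers shares of a project's reward to a team of agents and recommends a pure equilibrium. Each agent's hidden effort determines the success probability of its own task. Tasks succeed independently, and the project's success probability is a monotone submodular function of the set of successful tasks. We show that the approximation threshold of this problem is
$$\gamma=1-\Omega=0.432856\ldots,\qquad\text{where }\Omega e^{\Omega}=1.$$

For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm with an exact value oracle for the expected reward obtains a $\gamma-\varepsilon$ fraction of the optimal utility. This holds when each agent allocates continuous effort over a polymatroid at linear or separable quadratic cost, with rational data. It also holds for binary effort with arbitrary costs, the standard model of multi-agent contracts. No agent is assumed to be small. General convex costs are covered given oracles for the individual agents and a positive lower bound on the optimum.

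Obtaining a $\gamma+\varepsilon$ fraction is NP-hard, already for coverage functions and identical binary, linear, or quadratic costs.

## 1 Introduction

When a project depends on several people, its owner typically sees whether it succeeded but not who was responsible. A bonus for success then motivates each team member only to the extent that this member's work changes the result. If the members are substitutes, every additional hire weakens the incentives of the others. Choosing a team and choosing its pay are therefore one problem.

Klimm, Lippke, and Warode [KLW26] recently studied the computation of contracts for one agent who divides continuous effort among activities with polymatroid capacities. With quadratic costs, exact optimization is NP-hard. Approximation schemes nevertheless exist, even for general convex costs under suitable oracle assumptions. These schemes search over the single number that specifies a contract. A team needs one number per agent, and the agents' responses interact.

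For teams, most algorithmic work assumes that each agent either works or shirks. Dütting, Ezra, Feldman, and Kesselheim [DEFK23] give a constant-factor approximation for submodular success probabilities using value queries. Ezra, Feldman, and Schlesinger [EFS24] rule out a polynomial-time approximation scheme. This raises a question about both models: *What fraction of the optimal utility can be secured efficiently for a submodular team, and does this fraction depend on the structure of the agents' efforts?*

We determine the fraction and find that it is the same for binary and continuous effort. Let $\Omega=0.567143\ldots$ solve $e^{-\Omega}=\Omega$, and let $\gamma:=1-\Omega$. Throughout, the principal chooses both the contract and a pure equilibrium, and $\varepsilon>0$ is fixed.

- **Binary effort.** For monotone submodular success probabilities and arbitrary costs, a $(\gamma-\varepsilon)$-optimal contract can be computed in polynomial time with value queries (Theorem 3.4). The same factor is attainable for the reward under a budget on the total share, counting square roots as single operations.

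- **Continuous effort.** Suppose that the agents control independent tasks and that the expected reward can be evaluated exactly. The factor $\gamma-\varepsilon$ is then attainable for linear or separable quadratic costs on polymatroids with rational data (Corollary 4.2). It is attainable for convex costs on compact convex sets given two single-agent oracles and a positive lower bound on the optimum (Theorem 4.1). The returned effort profile is an exact equilibrium.

- **Hardness.** The factor $\gamma+\varepsilon$ is NP-hard to attain for explicit coverage functions and identical costs. This holds for binary effort, and for one activity per agent with linear or quadratic cost (Theorem 5.1).

**Techniques.** We assign each agent a weight proportional to the square root of its cost. The algorithm alternates two steps. *Filling* adds agents greedily, by marginal value per weight, until a target reward is reached. *Pruning* deletes agents who would shirk if the budget were divided in proportion to weight. At the target $\gamma$, the rate at which filling gains reward just matches the rate at which pruning can lose it.

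The main difficulty comes from heavy agents. We can guess the heavy members of an optimal team, but we cannot force them to stay, since agents added later may destroy their incentives. We analyze a hypothetical state in which all remaining heavy agents have already left. Deleting a heavy agent does not worsen this state, and deleting a light agent affects it no more than if there were no heavy agents. This reduces every possible order of deletions to one inequality in two variables.

For continuous effort, we turn each effort level of each agent into a binary agent. Its cost is the payment needed to induce that level. For hardness, we show that a coverage construction in the style of Feige limits both the covered fraction and the fraction covered exactly once. The former is the reward, and the latter controls the shares.

**Related work.** Teams whose independent tasks are combined by a success function go back, in the algorithmic literature, to Babaioff, Feldman, and Nisan [BFN06]. Our binary model is that of [DEFK23]. The square-root weights, and the Cauchy–Schwarz bound on the weight of an optimal team, also come from that paper. Budgeted versions are studied in [AHT25, FGPS25], subclasses of submodular functions in [FSS26], and agents with combinatorial actions, using demand queries, in [DEFK25].

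The closest algorithmic work is that of Dütting, Li, Talgam-Cohen, and Wu [DLTW26, Theorem 4.4]. Their approximation algorithm also enumerates the large agents of an optimal team and treats the small agents separately. We have not compared its guarantee with ours in detail. We know of no earlier pair of matching bounds for general submodular teams.

For continuous team effort, Dasaratha, Golub, and Shah [DGS24] derive optimality conditions, and Zuo [Zuo26] compares linear contracts with the first best for homogeneous production. Our individual agents are those of [KLW26], whose algorithms implement our oracles.

Filling is the greedy algorithm for submodular cover [Wol82]. Guessing a constant number of elements follows [KMN99, Svi04]. The hardness proof uses Feige's construction [Fei98] in the form employed in [DMMS20, BFF21]. Coverage hardness was applied to contracts in [EFS24].

## 2 Preliminaries

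**Submodular functions and notation.** Let $N$ be a set of $n$ agents, and let $f\colon2^N\to[0,1]$ be monotone and submodular with $f(\emptyset)=0$. Write $f(i\mid S):=f(S\cup\{i\})-f(S)$, $S-i:=S\setminus\{i\}$, and $w(S):=\sum_{i\in S}w_i$ for a vector $w$. For $T\subseteq S$, submodularity gives
$$\sum_{i\in T}f(i\mid S-i)\le f(S)-f(S\setminus T)\le f(T).\tag{2.1}$$
The *multilinear extension* $F(q)$ is the expectation of $f(S)$ when each $i$ belongs to $S$ independently with probability $q_i$. It is affine in $q_i$. Its slope $\partial_iF(q)$ lies in $[0,f(\{i\})]$ and is nonincreasing in $q$.

**Contract model.** Agent $i$ chooses $x_i$ from a compact convex set $K_i\subseteq\mathbb R_{\ge0}^{E_i}$ containing $0$. Its cost $c_i(x_i)$ is continuous, convex, and nonnegative, with $c_i(0)=0$. Its task succeeds with probability $q_i=r_i(x_i)\in[0,1]$, where $r_i$ is linear with nonnegative coefficients. Tasks are independent. If $S$ is the set of successful tasks, the project succeeds with probability $f(S)$ and then yields reward $1$. The expected reward is thus $F(q)$.

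The principal observes only the project's outcome. A contract $\alpha\in\mathbb R_{\ge0}^N$ pays $\alpha_i$ to agent $i$ upon success. Agent $i$ has utility $\alpha_iF(q)-c_i(x_i)$, and the principal has utility $(1-\alpha(N))F(q)$.

A *best response to the share $s$* is a maximizer of $s\,r_i-c_i$ over $K_i$. Since $F$ is affine in each coordinate, a profile is a pure Nash equilibrium exactly when each $x_i$ is a best response to the *effective share*
$$s_i=\alpha_i\,\partial_iF(q).\tag{2.2}$$
If $x$ and $x'$ are best responses to $s<s'$, adding their optimality inequalities gives, as in [KLW26, Lemma 3.5],
$$r_i(x)\le r_i(x').\tag{2.3}$$

A *solution* is a contract together with a pure equilibrium. Let $\mathrm{OPT}$ be the supremum of the principal's utility over all solutions. A solution is *$\rho$-optimal* if its utility is at least $\rho\,\mathrm{OPT}$. For a *budget* $A$, let $R(A)$ be the supremum of the reward over solutions with $\alpha(N)\le A$.

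**Binary effort.** In the binary model, $q_i\in\{0,1\}$ and working costs $c_i\ge0$. The least total share that makes the team $S$ an equilibrium is
$$\operatorname{sh}(S):=\sum_{i\in S}\frac{c_i}{f(i\mid S-i)},$$
where $0/0:=0$ and $c/0:=\infty$ for $c>0$ [DEFK23]. Passing to a subset does not increase $\operatorname{sh}$. We use $\mathrm{OPT}$ and $R(A)$ for this model too.

Given weights $w_i\ge0$, call $S$ *affordable* if
$$\sum_{i\in S}\frac{w_i^2}{f(i\mid S-i)}\le1.$$
For $w_i=\sqrt{c_i/A}$, this means $\operatorname{sh}(S)\le A$. Subsets of affordable sets are affordable. A sufficient condition for affordability is
$$f(i\mid S-i)\ge w_i\,w(S)\qquad\text{for all }i\in S,\tag{2.4}$$
because each nonzero term of the sum is then at most $w_i/w(S)$.

**Warm-up: negligible weights.** The following informal argument explains the constant. Let $O$ be affordable with $f(O)=1$. Cauchy–Schwarz and (2.1) give $w(O)\le1$. At any set $S$, some member of $O$ therefore offers marginal value at least $1-f(S)$ per unit of weight. If individual weights are negligible, greedy filling reaches a target $\theta$ with total weight at most $\ln(1/(1-\theta))$.

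Deleting an agent who violates (2.4) loses less than $w(S)\le\ln(1/(1-\theta))$ per unit of weight. Refilling gains at least $1-\theta$ per unit. The exchange reduces the total weight whenever
$$\ln\frac1{1-\theta}<1-\theta,$$
that is, whenever $\theta<\gamma$. The exchanges must then end at an affordable set of value $\theta$.

## 3 Approximation for binary effort

We now obtain the constant of the warm-up for arbitrary weights. The proofs for this section are in Appendix A.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/10]$. Given weights $w\ge0$ and a value oracle for $f$, Algorithm 1 returns an affordable set $S$ with*
$$f(S)\ge(\gamma-3\varepsilon)\max\{f(O):O\text{ affordable}\}.$$
*It uses $n^{O(1/\varepsilon)}$ value queries and arithmetic operations.*

**Algorithm 1 (Fill and prune).**

1. Put $k:=\lceil10/\varepsilon\rceil$. Record all affordable sets with at most $k$ elements. Let $M$ be the largest value of an affordable set with at most one element. If $M=0$, return $\emptyset$.
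2. For each $k$-element set $L\subseteq N$, call the members of $L$ *heavy*. Call an agent $i\notin L$ *light* if $w_i\le\min_{j\in L}w_j$. For each target $\theta\in\{j\varepsilon M:1\le j\le\lceil n/\varepsilon\rceil\}$, start from $S:=L$ and perform $\lceil20/\varepsilon^2\rceil$ rounds of the following steps.
   - *Fill.* While $f(S)<\theta$ and some light agent has positive marginal value, add such an agent $i$ with least $w_i/f(i\mid S)$.
   - *Prune.* While some $i\in S$ violates (2.4), delete it.
   - Record $S$.
3. Return a recorded set of largest value.

Every recorded set is affordable. Light agents may leave and return, whereas a deleted heavy agent never returns.

To analyze the algorithm, let $O$ be an affordable set of largest value, and suppose that $f(O)>0$ and $|O|>k$. Dividing $f$ by $f(O)$ and $w$ by $\sqrt{f(O)}$ changes neither affordability nor the algorithm's choices. So assume $f(O)=1$. Let $L$ consist of the $k$ heaviest members of $O$, and define
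$$v:=f(L),\qquad\sigma:=\sum_{i\in L}\frac{w_i^2}{f(i\mid O-i)},\qquad a:=\sqrt{\sigma v},\qquad b:=\sqrt{(1-\sigma)(1-v)}.$$
Cauchy–Schwarz and (2.1) give
$$w(L)\le a,\qquad w(O\setminus L)\le b.\tag{3.1}$$
All members of $O\setminus L$ are light, and every light agent has weight at most $1/k\le\eta:=\varepsilon/10$.

If $v\ge\gamma$, the set $L$ is already good enough. Otherwise, define
$$t:=\ln\frac{1-v}{\Omega},\qquad y_1:=\Omega-a(a+bt),\qquad\tau:=\ln\frac{1-v}{y_1}.\tag{3.2}$$
These quantities have the following meaning, up to small errors. The first filling adds weight at most $bt$. Deleting all heavy agents then loses at most $a(a+bt)$. After refilling, the set has weight at most $b\tau$, and adding $O\setminus L$ would exceed the target by at least $y_1$. The next lemma gives two conditions, either of which will keep later exchanges from increasing the weight.

**Lemma 3.2.** *For all $v\in[0,\gamma]$ and $\sigma\in[0,1]$, we have $y_1>1/8$, and*
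$$b^2\tau\le\Omega-v\qquad\text{or}\qquad b^2\tau(1+\tau)\le y_1.$$

The heavy agents need not leave together, and light deletions may occur between their departures. Our main lemma covers every such order. The *loss* of a deletion is the resulting decrease in $f(S)$.

**Lemma 3.3.** *Suppose that $v<\gamma-\varepsilon$ and $\theta\le\gamma-\varepsilon$. In the run for $(L,\theta)$, every filling ends with $f(S)\ge\theta$. The total loss of all deletions is at most $20/\varepsilon$, regardless of the number of rounds.*

Some round therefore loses at most $\varepsilon$, which yields Theorem 3.1. Trying a geometric sequence of budgets gives the result for contracts.

**Theorem 3.4.** *Fix $\varepsilon>0$. In the binary model with a value oracle for $f$, a $(\gamma-\varepsilon)$-optimal solution can be computed in time polynomial in $n$ and the bit length of the costs and oracle answers. For a budget $A\in(0,1]$, a team with $\operatorname{sh}(S)\le A$ and $f(S)\ge(\gamma-\varepsilon)R(A)$ can be computed with polynomially many operations, counting square roots as single operations.*

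## 4 Approximation for continuous effort

For a single agent, one can round the share upward, since this cannot reduce the reward [KLW26]. In a team, the additional effort may weaken the incentives of everyone else. We instead round the success probabilities downward, which can only strengthen these incentives.

We use two oracles for each agent:

- The *best-response oracle* takes $s\in[0,1]$ and returns a best response $x_i^\star(s)$ with largest $r_i$.
- The *inverse oracle* takes $q$ with $0<q\le r_i(x_i^\star(1))$. It returns a share $s\in[0,1]$ and a best response $x$ to $s$ with $r_i(x)=q$.

An answer to the inverse oracle always exists. By convexity, the values of $r_i$ at the best responses to $s$ form an interval. These intervals have a closed graph, are ordered by (2.3), and contain $0$ at $s=0$.

The proofs of the next two results are in Appendix B.

**Theorem 4.1.** *Fix $\varepsilon>0$. Suppose that we have an exact value oracle for $F$, both oracles for every agent, and a number $\underline U\in(0,\mathrm{OPT}]$. Then a $(\gamma-\varepsilon)$-optimal solution can be computed with a number of operations and oracle calls polynomial in $n$ and $\log(1/\underline U)$.*

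*For a budget $A\in(0,1]$, a solution with total share at most $A$ and reward at least $(\gamma-\varepsilon)R(A)$ can be computed with polynomially many operations and oracle calls, without $\underline U$, counting square roots as single operations.*

On a polymatroid, an agent's response curve can have exponentially many pieces [KLW26, Theorem 3.10]. The inverse oracle only has to locate one of them.

**Corollary 4.2.** *Fix $\varepsilon>0$. Let each $K_i$ be the independence polyhedron of a polymatroid given by a rank oracle. Let each cost be linear, or of the form $\sum_e\beta_ex_e^2/2$ with $\beta>0$. Suppose that all coefficients, rank values, and values $f(\{i\})$ are rationals of a known bit length $\nu$, and that an exact value oracle for $F$ is given. Then a $(\gamma-\varepsilon)$-optimal solution can be computed with a number of operations and oracle calls polynomial in $n$, $\sum_i|E_i|$, and $\nu$.*

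For an explicit coverage function, $F$ has a closed form and can be evaluated exactly in polynomial time.

## 5 Hardness of approximation

An *unweighted coverage function* assigns each agent a subset of a finite universe and lets $f(S)$ be the fraction covered by $S$. The marginal values of the members of $S$ sum to the fraction covered exactly once. A partition of the universe thus offers both full reward and strong incentives.

In our hard instances, either $k$ sets partition the universe, or every family of $zk$ sets is essentially no better than a random one. For $z\le1$, such a family covers at most about $1-e^{-z}$ of the universe, and at most about $ze^{-z}$ exactly once. It then needs at least about $ze^z$ times the total share of the partition. With the same budget, the principal can only reach $z=\Omega$. The proof is in Appendix C.

**Theorem 5.1.** *For every $\varepsilon>0$, there is a rational $\kappa\in(0,1)$ such that it is NP-hard to distinguish instances with $R(\kappa)=1$ from instances with $\mathrm{OPT}\le(\gamma+\varepsilon')(1-\kappa)$, where $\varepsilon':=\min\{\varepsilon,1/2\}$. This holds for explicit unweighted coverage functions and identical costs in each of the following settings:*

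1. *binary effort;*
2. *$K_i=[0,1]$, $r_i(x)=x$, and linear costs;*
3. *$K_i=[0,1]$, $r_i(x)=x$, and quadratic costs.*

Since $\mathrm{OPT}\ge(1-\kappa)R(\kappa)$, the theorem applies to both the utility and the budgeted reward. Unless $\mathrm P=\mathrm{NP}$, the constant $\gamma$ cannot be increased in Theorem 3.4, Theorem 4.1, or Corollary 4.2.

## 6 Conclusion and open problems

One agent admits approximation schemes, whereas a submodular team has the threshold $1-\Omega$. The hardness comes from substitution between agents. Giving each agent a polymatroid of activities with linear or quadratic costs causes no further loss.

Our guarantee concerns the recommended equilibrium, and we do not determine the threshold when every equilibrium must be good. The continuous reduction uses independent tasks and exact values of $F$, so general success functions with diminishing returns need further ideas. Finally, our hardness proof does not cover costs that grow faster than quadratically. Such costs favor spreading effort over many agents, and their threshold may be larger.

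## A Omitted proofs for Section 3

### A.1 The two-variable inequality

**Proof of Lemma 3.2.** Put $p:=1-\sigma$. We have $ab=\sqrt{\sigma p\,v(1-v)}\le1/4$. Also $0\le t\le(\gamma-v)/\Omega$, by $\ln x\le x-1$. Hence
$$y_1\ge\Omega-(1-p)v-\frac{\gamma-v}{4\Omega}\ge\Omega-\gamma>\frac18.\tag{A.1}$$
As $y_1\le\Omega\le1-v$, it follows that $0\le\tau<\ln8$. The lemma is immediate if $p=0$ or $\tau=0$, so assume that both are positive.

*Case 1: $v\le0.4$.* We prove the first alternative, using
$$e^{-x}\le\Omega\gamma+\Omega^3/x\qquad(x>0).\tag{A.2}$$
To verify (A.2), subtract the left side from the right. The difference vanishes at $x=\Omega$ and tends to $\Omega\gamma>0$ at infinity. Its derivative has the sign of $x^2e^{-x}-\Omega^3$. This is negative on $(0,\Omega)$, then positive, and finally negative. So the difference is nonnegative.

Set $x:=(\Omega-v)/b^2$ and $\lambda:=\Omega^2-(1-\Omega\gamma)v>0$. Expanding with $\sigma+p=1$ and $\gamma=1-\Omega$ gives
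$$y_1-(1-v)\Bigl(\Omega\gamma+\frac{\Omega^3}{x}\Bigr)=\sigma\lambda+p\,\frac{\Omega v\lambda}{\Omega-v}-t\sqrt{\sigma p\,v(1-v)}.$$
By the inequality of arithmetic and geometric means, the right side is nonnegative provided that
$$t\sqrt{(1-v)(1-v/\Omega)}\le2\lambda.\tag{A.3}$$

We use three bounds:
$$t\le0.613-\tfrac43v,\qquad\sqrt{(1-v)(1-v/\Omega)}\le1-1.38v,\qquad2\lambda\ge0.643-1.51v.$$
The first comes from the tangent to the concave function $t$ at $v=1/4$. The second is again the inequality of means. The product $(0.613-\frac43v)(1-1.38v)$ is convex in $v$. It equals $0.613<0.643$ at $v=0$, and it is less than $0.036<0.039$ at $v=0.4$. This proves (A.3).

By (A.2), we obtain $y_1\ge(1-v)e^{-x}$. Thus $\tau\le x$, which is the first alternative.

*Case 2: $0.4\le v\le\gamma$.* Put $\xi:=y_1/(1-v)=e^{-\tau}$. The second alternative states that
$$p\le\varphi(\xi):=\frac{\xi}{\tau(1+\tau)}.$$
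With $\tau=-\ln\xi$, the derivative is
$$\varphi'(\xi)=\frac1{\tau(1+\tau)}+\frac1{\tau^2}-\frac1{(1+\tau)^2}.$$
It decreases in $\tau$, so $\varphi$ is convex on $(0,1)$. Its tangents at $\tau=1$ and $\tau=0.9$ give
$$\varphi(\xi)\ge1.25\,\xi-0.276,\qquad\varphi(\xi)\ge1.542\,\xi-0.39.$$
It therefore suffices to establish one of
$$\xi\ge0.221+0.8p,\qquad\xi\ge0.253+0.65p.\tag{A.4}$$

We prove the first for $p\le0.2$ and the second for $p\ge0.2$. Multiply by $1-v$, and replace $y_1$ by its first lower bound in (A.1). Both sides are then affine in $v$, so only the endpoints need checking. The resulting bounds are
$$\xi\ge0.254+0.666p\quad\text{at }v=0.4,\qquad\xi\ge0.236+0.763p\quad\text{at }v=\gamma.$$
Each implies the first inequality of (A.4) for $p\le0.2$ and the second for $p\ge0.2$. ∎

### A.2 The total loss from pruning

**Proof of Lemma 3.3.** Put $O':=O\setminus L$ and $g_0:=\gamma-\varepsilon-v>0$. For $g\ge0$, define
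$$y(g):=\max\{1-v-g,\ \Omega-v+\varepsilon\},\qquad\Phi(g):=\int_0^g\frac{b}{y(s)}\,ds.$$
Then $0<y\le1$, and $\Phi$ is nondecreasing, convex, and continuously differentiable. Moreover,
$$\Phi(g)\le b\ln\frac{1-v}{1-v-g}\qquad(0\le g<1-v).\tag{A.5}$$

*The weight added by filling.* At any time, let $G$ be the total gain of all additions so far, and let $\Delta$ be the total loss of all deletions. Thus $f(S)=v+G-\Delta$.

Consider $Y:=f(S\cup O')-f(S)$. It starts at $1-v$, does not decrease under a deletion, and decreases by at most the gain under an addition. Hence $Y\ge1-v-G$. Whenever $f(S)<\theta$, we also have
$$Y\ge f(O')-\theta\ge1-v-(\gamma-\varepsilon)=\Omega-v+\varepsilon.$$
So $Y\ge y(G)>0$ at all such times. Some member of $O'$ then has positive marginal value, and every filling reaches $\theta$.

Suppose that filling adds $i$ with gain $d$. The greedy choice gives $w_if(j\mid S)\le w_jd$ for each $j\in O'$. Summing and using (3.1) gives $w_iY\le bd$, and hence
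$$w_i\le\frac{bd}{y(G)}\le\Phi(G+d)-\Phi(G).$$
Immediately before an addition, $f(S)<\gamma-\varepsilon$ implies $G<g_0+\Delta$. The most recently added agent has weight at most $\eta$. Thus, at every time,
$$\text{total weight added so far}\ \le\ \Phi(g_0+\Delta)+\eta.\tag{A.6}$$
Repeated additions or deletions of an agent are counted with multiplicity.

*A recursion indexed by deletions.* Let $\omega_j>0$ be the weight of the $j$th deleted agent. After $j$ deletions, let $h_j$ be the total weight of the remaining heavy agents, and let $D_j$ be the total weight of the deleted light agents. Define
$$u_j:=\Phi(g_j)+\eta-D_j,\qquad z_j:=u_j+h_j,\qquad g_{j+1}:=g_j+\omega_{j+1}z_j.$$
We claim that after $j$ deletions, and until the next one,
$$g_0+\Delta\le g_j\qquad\text{and}\qquad w(S\setminus L)\le u_j.\tag{A.7}$$
The first inequality holds for $j=0$, and it implies the second by (A.6). By the second, the next deletion loses less than $\omega_{j+1}w(S)\le\omega_{j+1}z_j$. This proves (A.7) by induction. In particular, $u_j\ge0$.

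*Anticipating the departure of the heavy agents.* Define the hypothetical state
$$g_j^*:=g_j+h_jz_j,\qquad u_j^*:=\Phi(g_j^*)+\eta-D_j.$$
We compare it with a sequence that changes only at light deletions. Put
$$\hat g_0:=g_0+a(a+bt+\eta),\qquad\hat u_j:=\Phi(\hat g_j)+\eta-D_j,$$
and
$$\hat g_{j+1}:=\begin{cases}\hat g_j+\omega_{j+1}\hat u_j&\text{if deletion }j+1\text{ is light},\\ \hat g_j&\text{if it is heavy}.\end{cases}$$
We prove the following statements by induction on $j$.

1. $g_j^*\le\hat g_j$. Consequently, $0\le u_j\le u_j^*\le\hat u_j$.
2. At least one of the following holds:
$$\text{(2a)}\ \ \hat u_jb\le\Omega-v+\frac\varepsilon2,\qquad\qquad\text{(2b)}\ \ \hat u_j(\hat u_j+b)\le y(\hat g_j)-\frac\varepsilon2.$$
3. $\hat u_j\le\hat u_0-\varepsilon D_j/4$.

*The base case.* By (A.5), $u_0\le bt+\eta$. Together with $h_0\le a$, this gives statement 1. Statement 3 is trivial. Next,
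$$y(\hat g_0)\ge1-v-\hat g_0=y_1+\varepsilon-a\eta\ge y_1+\varepsilon-\eta,$$
so (A.5) gives $\hat u_0\le b\tau+\eta$. The first alternative of Lemma 3.2 now implies (2a). The second implies $b\tau\le1$, and then
$$\hat u_0(\hat u_0+b)\le y_1+4\eta\le y(\hat g_0)-\varepsilon+5\eta,$$
which is (2b).

*An estimate for the induction step.* We omit the index $j$ and use primes for $j+1$. Either form of statement 2 gives $\hat ub\le y(\hat g)$. With statement 1, this yields
$$u^*\Phi'(g^*)\le\hat u\,\Phi'(\hat g)\le1,$$
where $\Phi'$ denotes the derivative. We claim that
$$\Phi(g+hz)-\Phi(g)\le h.\tag{A.8}$$
The left side equals $u^*-u$. If (A.8) failed, we would have $z<u^*$. Convexity would then give
$$\Phi(g+hz)-\Phi(g)\le hz\,\Phi'(g^*)\le h\,u^*\Phi'(g^*)\le h,$$
a contradiction.

*A heavy deletion.* Its weight satisfies $0<\omega\le h$. By convexity and (A.8), $\Phi(g+\omega z)-\Phi(g)\le\omega$. Hence $z'\le z$, and
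$$(g^*)'=g+\omega z+(h-\omega)z'\le g+hz=g^*.$$
The quantities $\hat g$, $\hat u$, and $D$ do not change, so all three statements persist.

*A light deletion.* Its weight satisfies $\omega\le\eta$. Either $h=0$ or $h\ge\omega$, since no heavy agent weighs less than a light one. In both cases, convexity gives
$$h\bigl(\Phi(g+\omega z)-\Phi(g)\bigr)\le\omega\bigl(\Phi(g+hz)-\Phi(g)\bigr)=\omega(u^*-u).$$
As $z'-z=\Phi(g+\omega z)-\Phi(g)-\omega$, we obtain
$$(g^*)'-g^*=\omega z+h(z'-z)\le\omega u+\omega(u^*-u)\le\omega\hat u.$$
This proves statement 1, and in particular $\hat u'\ge0$.

Put $y':=y(\hat g')$. Convexity of $\Phi$ gives
$$\hat u-\hat u'\ge\omega\Bigl(1-\frac{\hat ub}{y'}\Bigr).\tag{A.9}$$
If (2a) holds, then $y'\ge\hat ub+\varepsilon/2$. Since $y'\le1$, we get $\hat u-\hat u'\ge\omega\varepsilon/2$. Thus (2a) and statement 3 persist.

If (2b) holds, then $\hat u\le1$ and
$$y'\ge y(\hat g)-\omega\hat u\ge\hat u(\hat u+b)+\varepsilon/4.$$
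Now (A.9) gives both
$$\hat u-\hat u'\ge\omega\varepsilon/4\qquad\text{and}\qquad(\hat u-\hat u')(\hat u+b)\ge\omega\hat u.$$
The first inequality preserves statement 3. The second preserves (2b), because
$$\hat u'(\hat u'+b)\le\hat u'(\hat u+b)\le\hat u(\hat u+b)-\omega\hat u\le y'-\varepsilon/2.$$
This completes the induction.

*Bounding the loss.* We have $\hat u_0\le\ln8+\eta<2.2$. Statements 1 and 3 give $D_j\le4\hat u_0/\varepsilon$. By (A.7), the loss after any number $j$ of deletions satisfies
$$\Delta\le\hat g_j-g_0\le a(a+bt+\eta)+\hat u_0D_j\le1+\frac{4\hat u_0^2}{\varepsilon}\le\frac{20}{\varepsilon}.\qquad∎$$

### A.3 The approximation guarantees

**Proof of Theorem 3.1.** Let $O$ be optimal. Its singletons are affordable, so $M\le f(O)\le nM$. This settles the case $M=0$. If $|O|\le k$, step 1 records $O$.

Otherwise, use the normalization and the set $L$ of Section 3. If $v\ge\gamma-\varepsilon$, the recorded set $L$ suffices. If not, observe that the targets are spaced by $\varepsilon M\le\varepsilon$ and extend to at least $nM\ge1$. One of them lies in $(\gamma-2\varepsilon,\gamma-\varepsilon]$. By Lemma 3.3, some round of the corresponding run loses at most $\varepsilon$ in pruning. It records a set of value at least $\gamma-3\varepsilon$.

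There are at most $n^k\lceil n/\varepsilon\rceil$ runs, and each round uses $O(n^2)$ operations and queries. ∎

**Proof of Theorem 3.4.** We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, for a rational $\varepsilon\le1/10$. Rescaling $\varepsilon$ gives the statement. The budgeted claim is Theorem 3.1 with $w_i=\sqrt{c_i/A}$.

Let $\underline U$ be the largest utility of a team with at most one member. Every nonempty team contains a singleton with at least a $1/n$ fraction of its reward and no larger share. Hence $\underline U\le\mathrm{OPT}\le n\underline U$, and we may assume $\underline U>0$.

Put $A_j:=1-(1-\varepsilon)^j$, and let $J$ be least with $(1-\varepsilon)^J\le\underline U/2$. For $1\le j\le J$, choose rational weights of polynomial bit length with
$$c_i/A_{j+1}\le w_i^2\le c_i/A_j.$$
Every team of share at most $A_j$ is affordable, and every affordable team has share at most $A_{j+1}$. Theorem 3.1 therefore returns a team of share at most $A_{j+1}$ and reward at least $(\gamma-3\varepsilon)R(A_j)$.

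Take any solution of utility at least $(1-\varepsilon)\mathrm{OPT}$, and let $A$ be its total share. Rewards are at most $1$, so $1-A\ge\underline U/2$. Thus $A_{j-1}\le A\le A_j$ for some $1\le j\le J$. The team computed for this $j$ has utility at least
$$(1-A_{j+1})(\gamma-3\varepsilon)R(A_j)\ge(1-\varepsilon)^3(\gamma-3\varepsilon)\,\mathrm{OPT}.$$
We return the best of the $J=O(\varepsilon^{-1}\log(2/\underline U))$ teams. ∎

## B Omitted proofs for Section 4

**Proof of Theorem 4.1.** An agent with $f(\{i\})=0$ never affects the reward, so we give it share and effort zero. Fix a budget $A\in(0,1]$, and put
$$\bar q_i:=r_i\bigl(x_i^\star(Af(\{i\}))\bigr),\qquad M:=\max_i\bar q_if(\{i\}).$$
Paying $A$ to one agent shows that $M\le R(A)$. By (2.2) and (2.3), every solution within the budget has $q\le\bar q$. Since $F(q)\le\sum_iq_if(\{i\})$, we get
$$M\le R(A)\le nM.\tag{B.1}$$
We may assume $M>0$.

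*The binary instance.* Put $d_i:=\varepsilon M/(nf(\{i\}))$. Create a binary agent $(i,j)$ for each positive integer $j$ with $jd_i\le\bar q_i$. There are at most $n^2/\varepsilon$ of them. Let $(s_{ij},x_{ij})$ be the answer of the inverse oracle at $jd_i$, and give $(i,j)$ the cost $s_{ij}\,jd_i$.

For a set $T$ of binary agents, let $q_i^T:=\max\{jd_i:(i,j)\in T\}$, with an empty maximum equal to zero. Define $\hat f(T):=F(q^T)$. For independent uniform variables $\zeta_i\in(0,1]$,
$$\hat f(T)=\mathbb E\,f\bigl(\{i:\zeta_i\le jd_i\text{ for some }(i,j)\in T\}\bigr).$$
For fixed $\zeta$, this applies $f$ to a union of sets indexed by $T$. Hence $\hat f$ is monotone and submodular.

If $T$ contains at most one copy of each agent, then $(i,j)\in T$ has marginal value $jd_i\,\partial_iF(q^T)$. Its share is therefore
$$s_{ij}\big/\partial_iF(q^T).\tag{B.2}$$

*From equilibria to teams.* Take a solution with total share at most $A$ and success probabilities $q$. For each $i$ with $q_i>d_i$, put into $T$ the copy $(i,j)$ with the largest $jd_i$ strictly below $q_i$. Then
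$$\hat f(T)\ge F(q)-\sum_id_if(\{i\})\ge F(q)-\varepsilon M.$$
Since the rounding is strict, (2.3) gives
$$s_{ij}\le\alpha_i\,\partial_iF(q)\le\alpha_i\,\partial_iF(q^T).$$
By (B.2), the team $T$ has share at most $A$. The optimal reward of the binary instance at budget $A$ is thus at least $(1-\varepsilon)R(A)$.

*From teams to equilibria.* Take a team $T$ of finite share, and keep only the largest copy of each agent. This preserves its reward and does not increase its share. For $(i,j)\in T$, pay agent $i$ the share (B.2) and recommend $x_{ij}$. Its effective share is exactly $s_{ij}$. This also holds when the denominator vanishes, since finiteness then forces $s_{ij}=0$. All other agents receive share zero and choose effort zero. By (2.2), this is an equilibrium with reward $\hat f(T)$.

The budgeted claim now follows from Theorem 3.4. For the utility, apply this reduction at each budget $A_j$ in the proof of that theorem, using the supplied $\underline U$. The final calculation there loses only one further factor $1-\varepsilon$. ∎

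**Proof of Corollary 4.2.** We implement the oracles and compute $\underline U$.

For linear costs, the greedy algorithm gives a best response with largest reward. This response is constant between $O(|E_i|^2)$ explicitly computable shares [KLW26, Theorem 2.1 and its proof]. At each of these shares, the preceding response is also optimal, by continuity. At share zero, effort zero is optimal. Convex combinations of consecutive responses therefore implement the inverse oracle.

For quadratic costs, we use three results of [KLW26]:

- The unique best response is computable with polynomially many operations and rank queries (Theorem 3.2).
- It is continuous and piecewise affine in the share (Lemma 3.4).
- Its breakpoints are rationals with denominators at most an explicit number $Q$, where $\log Q$ is polynomial in $|E_i|$ and $\nu$ (Theorem 3.6).

Given $q$, bisection with $O(\log Q)$ best responses finds an interval of length less than $Q^{-2}$ whose endpoint rewards enclose $q$. The interval contains at most one rational of denominator at most $Q$, and continued fractions find it if it exists. The response is affine on either side of this point. Interpolation now answers the inverse query exactly.

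Finally, (B.1) shows that $\mathrm{OPT}$ is at most $n$ times the best utility obtainable by paying one agent. Each single-agent problem can be solved within a factor of two by [KLW26, Theorem 2.1 and Corollary 5.5]. Let $\underline U$ be the best utility found. If it is zero, then $\mathrm{OPT}=0$. Otherwise, it has polynomial bit length: the share has polynomial bit length, and the response is either a greedy vector or the solution of a linear system with coefficients of polynomial size. Theorem 4.1 applies. ∎

## C Omitted proofs for Section 5

We use the following form of Feige's theorem. An instance consists of a regular $h$-uniform hypergraph $(V,\mathcal E)$, alphabets $\Sigma,\Sigma'$, and maps $\pi_{e,v}\colon\Sigma\to\Sigma'$ for $v\in e$. A labeling of $V$ by $\Sigma$ *strongly satisfies* an edge if the projected labels of all its vertices agree. It *weakly satisfies* the edge if those of two distinct vertices agree.

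**Theorem C.1** ([Fei98]; see [DMMS20, BFF21] for this formulation). *For every integer $h\ge2$ and every $\delta>0$, there is a constant size of $\Sigma'$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some labeling strongly satisfies every edge.*
- *No: every labeling weakly satisfies at most a $\delta$ fraction of the edges.*

Define
$$\psi(z):=\begin{cases}ze^{-z}&0\le z\le1,\\ 1/e&z\ge1.\end{cases}$$
This function is concave, nondecreasing, and at least $ze^{-z}$.

**Lemma C.2.** *For every $\xi>0$, given an explicit unweighted coverage function and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ sets, each covering a $1/k$ fraction, partition the universe.*
- *No: for every $q\in[0,1]^N$, with $z:=q(N)/k$,*
$$F(q)\le1-e^{-z}+\xi(1+z),\qquad\sum_iq_i\,\partial_iF(q)\le\psi(z)+\xi(1+z).$$

**Proof.** Choose integers $h\ge\max\{2,2/\xi\}$ and $T\ge h/\xi$, and put $\delta:=\xi/(2T^2)$. Take an instance of Theorem C.1, put $k:=|V|$, and order the vertices of every edge.

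The universe is $\mathcal E\times[h]^{\Sigma'}$, and the agents are the pairs in $V\times\Sigma$. Agent $(v,\ell)$ covers $(e,\chi)$ if $v$ is the $j$th vertex of $e$ and $\chi(\pi_{e,v}(\ell))=j$. By regularity, each agent covers a $1/k$ fraction. A labeling that strongly satisfies all edges covers every point exactly once. This proves the Yes case.

In the No case, first consider a set $S$ of $zk$ agents. Let $S_v$ be its set of labels at $v$, and put $n_e:=\sum_{v\in e}|S_v|$. The average of $n_e/h$ over the edges is $z$.

Call an edge *bad* if one of its vertices has more than $T$ labels, or if two of its vertices have labels with the same projection. At most an $hz/T$ fraction of the edges is bad for the first reason. Choosing a uniform label from every nonempty $S_v$ weakly satisfies each remaining bad edge with probability at least $T^{-2}$. Those edges therefore form a fraction at most $\delta T^2$.

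On a good edge, let $d\le n_e$ be the number of distinct projected labels. Each such label $\rho$ belongs to one position $j$ of the edge. For uniform $\chi$, the $d$ events $\chi(\rho)=j$ are independent and have probability $1/h$. The point $(e,\chi)$ is covered only if at least one event occurs. It is covered exactly once only if exactly one event occurs.

The number of events is binomial, and its total variation distance from the Poisson distribution of mean $d/h$ is at most $1/h$ [BH84]. The two fractions on this edge are consequently at most
$$1-e^{-n_e/h}+1/h\qquad\text{and}\qquad\psi(n_e/h)+1/h.$$
Average over the edges, bound the contribution of each bad edge by $1$, and apply Jensen's inequality. The error is at most $1/h+hz/T+\delta T^2\le\xi(1+z)$. This proves both bounds for integral $q$.

For general $q$, the quantity $F(q)$ is the expected covered fraction of the random set $S$. Likewise, $\sum_iq_i\partial_iF(q)$ is the expected fraction covered exactly once. Both right sides are concave in $z$, so Jensen's inequality gives the claim. ∎

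**Proof of Theorem 5.1.** Use Lemma C.2, and let $\kappa\in(1/4,1/2)$ be a rational close to $\Omega^2$. For binary effort, set $c_i:=\kappa/k^2$. For continuous effort, set
$$c_i(x):=\frac{\kappa x^p}{p\,k^2},\qquad p\in\{1,2\}.$$

In the Yes case, pay $\kappa/k$ to each member of the partition and nothing to the others. When these members exert full effort, each has effective share $\kappa/k^2$. Full effort is then a best response in all three settings. Hence $R(\kappa)=1$.

In the No case, consider any solution of positive utility. In all three settings, an agent with $q_i>0$ must satisfy $\alpha_i\partial_iF(q)\ge\kappa q_i/k^2$. Cauchy–Schwarz gives
$$\alpha(N)\sum_iq_i\,\partial_iF(q)\ge\Bigl(\sum_i\sqrt{\alpha_iq_i\,\partial_iF(q)}\Bigr)^2\ge\kappa z^2.$$
Both factors on the left are at most $1$, so $z\le2$. By Lemma C.2, the utility is at most
$$\Bigl(1-\frac{\kappa z^2}{\psi(z)+3\xi}\Bigr)\bigl(1-e^{-z}+3\xi\bigr).\tag{C.1}$$
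For $z\le0.1$, this is at most $0.1+3\xi$. On $[0.1,2]$, as $(\kappa,\xi)\to(\Omega^2,0)$, it converges uniformly to
$$H(z):=\Bigl(1-\frac{\Omega^2z^2}{\psi(z)}\Bigr)(1-e^{-z}).$$

For $z\ge1$, we have $H(z)\le1-e\Omega^2<0.13$. On $(0,1]$, the function $H(z)=(1-\Omega^2ze^z)(1-e^{-z})$ is a product of positive concave functions, so it is log-concave. Its logarithmic derivative at $z=\Omega$ is
$$-\frac{\Omega(1+\Omega)}{1-\Omega^2}+\frac{\Omega}{1-\Omega}=0.$$
Its maximum is therefore $H(\Omega)=(1-\Omega^2)\gamma>0.29$.

For $\kappa$ sufficiently close to $\Omega^2$ and $\xi$ sufficiently small, (C.1) is thus at most $(\gamma+\varepsilon')(1-\kappa)$ on all of $[0,2]$. ∎
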